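# Sharp High-SNR Tracking Performance Limitation for Random Step References over Bandwidth-Limited Colored Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the high-power behavior of the best tracking performance attainable by arbitrary causal encoders and controllers. The plant is a square linear system with integral action, and may be unstable and nonminimum phase. The channel is rational and Gaussian, its average input power is at most $\mathcal P$, and its noise-whitened gain rolls off as $g/\omega^{\rho}$ with $\rho\ge1$. The reference is a zero-mean Lévy process with finite third moment, such as a train of random steps. Let $q=4\rho/(2\rho+1)$, and let $V$ be the mean sum per unit time of the $q$th powers of the step sizes. If $V$ is finite and there is no Brownian part, the cost added by the channel is asymptotic to an explicit constant times $V^{1+1/(2\rho)}(\log\mathcal P/\mathcal P)^{1/(2\rho)}$. The lower bound allows noiseless channel feedback, and the matching code uses none. For every reference in the class we also find the decay exponent, as an upper limit. It has a phase transition where the Blumenthal–Getoor index equals $q$. Linear schemes cannot do better than order $\mathcal P^{-1/(2\rho+1)}$.

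## I. Introduction

A communication channel in a control loop limits what the loop can achieve. For Gaussian channels and linear time-invariant (LTI) controllers, the signal-to-noise ratio (SNR) needed for stabilization was found in [1]. It was extended to limited bandwidth and colored noise in [2].

The classical limits on tracking concern step references. They are expressed through the nonminimum phase zeros of the plant [3] and, when control energy is penalized, through a Bode-type integral [4]. LTI tracking over white noise channels is treated in [5]. Guan, Chen, Feng and Li [6] added a bandwidth-limiting filter, colored noise and a control penalty. They used a Brownian reference as a stochastic substitute for a step. For linear schemes the substitution is harmless, because Brownian motion and a Poisson train of steps have the same spectrum. It leaves open how well steps themselves can be tracked through such a channel when any causal scheme is allowed.

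The known results for general schemes do not answer this question. Linear coding with feedback is optimal for a scalar Gauss–Markov signal in white noise [7]. Directed information gives lower bounds for general sources, and these are nearly attained on noiseless digital links [8], [9]. The energy needed to send a long block of samples in white noise is known up to lower-order terms [10], and the feedback capacity for rational noise spectra is well understood [11]. None of these results measures how quickly a bandwidth-limited channel can announce an event that occurs at an unknown time.

This paper gives the answer at high SNR, including the constant. We assume that the plant has integral action and that the noise-whitened channel is rational with relative degree $\rho\ge1$. For Poisson steps with zero mean and finite third moment, Theorem 1 states that

$$
J^*(\mathcal P)-J_0\sim(1-\epsilon)\,V^{1+\frac1{2\rho}}\left(\frac{\log\mathcal P}{\rho\,g^2v_\rho^2\,\mathcal P}\right)^{\frac1{2\rho}}.
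$$

Here $J_0$ is the optimum with a perfect channel, $\epsilon$ is the control weight, and $v_\rho$ is the norm of $\rho$-fold integration on $L^2(0,1)$. The theorem also covers references with infinitely many small steps, as long as $V<\infty$. Theorem 2 gives the exponent for rougher references. Brownian motion turns out to have a different exponent from steps. To our knowledge, Theorem 1 is the first sharp limit over all causal schemes for tracking steps through a bandwidth-limited channel.

Several ideas come from earlier work. The closest is that of Chandar, Tchamkerten and Tse [12], who showed for memoryless channels that an unknown arrival time costs energy proportional to the logarithm of the timing uncertainty. Our change of measure is of the kind used in quickest detection [13]. Level-crossing quantizers appear in noncausal coding of Lévy processes [14] and in causal coding of Brownian motion [15]. The use of tree codes for unstable modes follows [16].

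Section II defines the reference and the channel and proves six lemmas. Section III contains the main results. Section IV evaluates them for an example, and Section V concludes.

## II. Preliminaries

The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ in time. Logarithms are natural. The letter $c$ denotes constants independent of $\mathcal P$, and $o(\cdot)$ refers to $\mathcal P\to\infty$. We write
$$\operatorname{avg}X=\limsup_{T\to\infty}\frac1T\int_0^TE\,X(t)\,dt .$$

The reference $r$ is a nonzero, zero-mean Lévy process in $\mathbb R^l$ with $E|r(1)|^3<\infty$. Its Brownian part has covariance $\Sigma_0$, its Lévy measure is $\nu$, and $\Sigma=E\,r(1)r(1)^T$. For Poisson steps of rate $\lambda$, we have $\Sigma_0=0$, and $\nu/\lambda$ is the law of one step.

The channel output is $Fu+Hn$, where $n$ is unit white Gaussian noise. The matrices $F$ and $H$ are stable and rational, and $H$ is invertible and minimum phase. We work with the whitened output
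$$dY=(Gu)(t)\,dt+dW,\qquad G=H^{-1}F,$$
where $W$ is a standard Brownian motion and the filters start at rest. We assume that the bandwidth is limited, in the sense that
$$G(s)=G_\rho s^{-\rho}+O(s^{-\rho-1})\quad(s\to\infty),\qquad \rho\ge1,\quad G_\rho\ne0 .$$
Let $g$ be the largest singular value of $G_\rho$. Let $v_\rho$ be the norm of $\rho$-fold integration from $0$ on $L^2(0,1)$, and put $\kappa=gv_\rho$. The impulse response of $G$ is $G_\rho t^{\rho-1}/(\rho-1)!+O(t^\rho)$. Hence the norm of $G$ on $L^2(0,t)$ satisfies
$$\Gamma(t)\le\kappa t^\rho(1+ct),\qquad t\le1.\tag{1}$$

Define
$$q=\frac{4\rho}{2\rho+1},\quad L=\frac{\log\mathcal P}{2\rho},\quad \tau=\Big(\frac{2L}{\kappa^2\mathcal P}\Big)^{\frac1{2\rho}},\quad \Delta=\mathcal P^{-\frac1{2\rho+1}}\log\mathcal P .$$
Then $1<q<2$, $2\rho(2-q)=q$, $\tau=(2L/\kappa^2)^{1/(2\rho)}e^{-L}$, $\Delta^2=o(\tau)$ and $\tau=o(\Delta)$.

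Let $x_0$ be a bounded random vector, which will be the initial state of the plant. Let $\zeta$ be a random seed shared by both ends of the channel. The objects $\zeta,x_0,r,W$ are independent and generate a filtration $\mathcal F_t$.

An *encoder* is any $\mathcal F_t$-progressive input $u$ with $\operatorname{avg}|u|^2\le\mathcal P$. It may use the past noise, so noiseless feedback is included. It is *feedback-free* if it does not depend on $W$. Let $D(\mathcal P)$ be the infimum of $\operatorname{avg}|r-\hat r|^2$ over all encoders and all causal measurable functions $\hat r$ of $(\zeta,x_0,Y)$.

For $s\ge0$, let $m_s(t)$ be the response of $G$ at time $s+t$ to the input applied from time $s$ on, and put
$$Z_s(t)=W(s+t)-W(s)+\int_0^tm_s .$$
Given the past strictly before $s$, the estimate $\hat r(s+\cdot)$ is a causal function of $Z_s$. On every path,
$$\int_0^t|m_s|^2\le\Gamma(t)^2\int_s^{s+t}|u|^2.\tag{2}$$

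**Lemma 1.** Let $W$ be a Brownian motion in some filtration, let $m$ be progressive, and let $Z=W+\int m$ on $[0,\bar t]$. Let $T\le\bar t$ be a stopping time on path space, and let $p$ be the Wiener measure of $\{T<\bar t\}$.

(i) The relative entropy of the law of $Z$ with respect to Wiener measure is at most $\frac12E\|m\|^2$.

(ii) $p\le2\Pr\{T(Z)<\bar t\}+E\|m\|^2$.

(iii) If $p\le e^{-x}$ and $0<y<x$, then
$$\Pr\Big\{T(Z)<\bar t,\ \int_0^{T(Z)}|m|^2\le2y\Big\}\le e^{-(\sqrt x-\sqrt y)^2}.$$

*Proof.* Part (i) is a standard consequence of Girsanov's theorem [17]. The quantity $(\sqrt p-\sqrt{\Pr\{T(Z)<\bar t\}})^2$ is at most the squared Hellinger distance between the two laws, which is at most their relative entropy. This gives (ii).

For (iii), switch $m$ off when its energy reaches $2y$, and call the resulting process $Z'$. On the event in question, $Z'=Z$ up to $T(Z)$, so $T(Z')<\bar t$. By Girsanov's theorem, $Z'$ is Brownian under a measure $Q$, and the density $\ell$ of the original measure satisfies $E_Q\ell^k\le e^{k(k-1)y}$ for $k>1$. Hölder's inequality bounds the probability by $p^{1-1/k}e^{(k-1)y}$. Take $k=\sqrt{x/y}$. ∎

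**Lemma 2.** There is $c_0>0$, depending only on $G$, with the following property. Suppose that $t\le1$, $\mathcal Pt^{2\rho+1}\le c_0$, and $\Pr\{|r(t)-z|\le h\}\le2/3$ for all $z$. Then $D(\mathcal P)\ge h^2/6$. In particular, if $\Sigma_0\neq0$, then $D(\mathcal P)\ge c_1\mathcal P^{-1/(2\rho+1)}$ for large $\mathcal P$ and some $c_1>0$.

*Proof.* Replace $Z_s$ by an independent Brownian motion. The estimate then becomes independent of $r(s+t)-r(s)$ given $\mathcal F_s$, so the event $|r-\hat r|(s+t)\le h$ has probability at most $2/3$.

Apply Lemma 1(i) conditionally on $\mathcal F_s$ and the whole path of $r$. By Pinsker's inequality, the replacement changes the probability by at most $\frac12(E\int_0^t|m_s|^2)^{1/2}$. By (2), the average of this over $s$ is at most $\frac12\Gamma(t)\sqrt{\mathcal Pt}$, which is at most $1/6$ for small $c_0$. This proves the first claim. If $\Sigma_0\ne0$, one can take $h$ to be a small multiple of $\sqrt t$. ∎

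Our codes transmit and receive only along the top singular vectors of $G_\rho$. They therefore see a scalar channel $\mathsf n(s)/\mathsf d(s)$ in unit white noise. Here $\mathsf n$ has degree $k$ and leading coefficient $g$, and $\mathsf d$ is monic of degree $k+\rho$.

A *shape* is a function $f=\varphi^{(k+\rho+1)}$ with $\varphi\in C_c^\infty(0,\infty)$. For $0<w\le1$, put $\varphi_w(t)=g^{-1}w^{k+\rho+1/2}\varphi(t/w)$. The *pulse* of shape $f$ and width $w$ has input and output
$$
\begin{aligned}
u_{f,w}&=\mathsf d(\partial)\partial^{\rho+1}\varphi_w=g^{-1}w^{-\rho-1/2}\big(f^{(\rho)}+O(w)\big)(t/w),\\
m_{f,w}&=\mathsf n(\partial)\partial^{\rho+1}\varphi_w=w^{-1/2}\big(f+O(w)\big)(t/w).
\end{aligned}\tag{3}
$$
Both vanish outside the support of $\varphi_w$. Thus a pulse leaves no trace in the scalar channel, whatever the zeros of $\mathsf n$ are. For smooth $\chi$ and $0\le j\le\rho+1$, scaling and integration by parts give
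$$\|m_{f,w}^{(j)}\|_\infty\le c_fw^{-j-1/2},\qquad|\langle m_{f,w},\chi\rangle|\le c_fw^{j+1/2}\|\chi^{(j)}\|_\infty.\tag{4}$$
The same bounds hold for $w^\rho u_{f,w}$. With $j=1$, they show that two pulses of widths $w\le w'$, at any positions, have correlation at most $c(w/w')^{3/2}$. Fix a shape $f_0$ supported in $(0,1)$ with $\|f_0\|=1$.

**Lemma 3.** For each $\delta>0$ there is a shape $f$, supported in some interval $(0,R)$, with $\int_0^1f^2=1$ and $\|f^{(\rho)}\|\le(1+\delta)/v_\rho$.

*Proof.* Choose $y\in C_c^\infty(0,1)$ with $\|y\|\le(1+\delta/2)/v_\rho$ whose $\rho$-fold integral has unit norm on $(0,1)$. Choose $\chi_j\in C_c^\infty(1/2,1)$ with $\int t^i\chi_j=\mathbf 1\{i=j\}$ for $0\le i,j\le k+2\rho$. For $R\ge2$ put
$$y_R(t)=y(t)-\sum_jR^{-j-1}\chi_j(t/R)\int s^jy(s)\,ds .$$
Its moments up to order $k+2\rho$ vanish, so its $\rho$-fold integral $f$ is a shape. Moreover, $y_R=y$ on $(0,1)$ and $\|y_R-y\|=O(R^{-1/2})$. Take $R$ large. ∎

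For $h>0$, define a quantized path $Q_h$ coordinate by coordinate. It starts at $0$ and stays constant until its distance from $r$ is at least $h$. It then resets to a point of $h\mathbb Z$ nearest to $r$. Let $N_h$ be the total variation of $Q_h/h$ on $[0,1]$, summed over the coordinates. Put
$$\psi(h)=\frac{\operatorname{tr}\Sigma_0}{h^2}+\int\min\Big(\frac{|\theta|^2}{h^2},\frac{|\theta|}h\Big)\nu(d\theta).$$

**Lemma 4.** $EN_h\le c\,\psi(h)$ with $c$ depending only on $l$, and $EN_h^3<\infty$.

*Proof.* It suffices to take $l=h=1$. The increment $X_i$ of $r$ between two resets satisfies $|X_i|\ge1/2$, and the reset has size at most $3|X_i|$. The function $\Phi(x)=\sqrt{1+x^2}-1$ has first and second derivatives bounded by one. Hence the generator of $r$ applied to $\Phi$ is at most $2\psi(1)$. Apply Dynkin's formula between successive resets, stopped at time $1$, and sum. This gives $E\sum_i\Phi(X_i)\le2\psi(1)$. Since $\Phi(x)\ge|x|/5$ for $|x|\ge1/2$, the first claim follows.

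The times between resets dominate independent copies of the exit time of $r$ from $(-1/2,1/2)$. So the number of resets has all moments. Finally, $N_1$ is at most a constant times the sum of this number and the sizes of all jumps larger than one. ∎

We next define a *multiscale code* on $[0,1]$. Its parameters are a fixed $\eta>0$, an integer $\Lambda\ge2$, and a width $w_0\in[\mathcal P^{-1/2},\Delta]$. Let
$$h_j=\eta\Lambda^{-(2\rho+1)j},\qquad w_j=w_0\Lambda^{2j},\qquad0\le j\le\bar\jmath,$$
where $\bar\jmath$ is the last index with $w_j\le\Delta$. The *digits* of $r$ are the integer vectors
$$z_0=Q_{h_0}/h_0,\qquad z_j=(Q_{h_j}-Q_{h_{j-1}})/h_j\quad(j\ge1).$$

Level $j$ divides time into slots of length $w_j$ and keeps a counter $\hat z_j$, initially zero. If $\hat z_j\ne z_j$ at the start of a slot, the encoder picks a coordinate $i$ in which they differ and sends the symbol $\pm i$. At the end of the slot, that coordinate of $\hat z_j$ moves one unit toward the sampled value of $z_j$. Otherwise the symbol is $0$. A symbol $a$ is sent as $aA_s$ times the pulse of shape $f_0$ and width $w_j$, where $A_s=20\sqrt{\log\mathcal P}$. Put
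$$\tilde r=\sum_jh_j\hat z_j,\qquad e_0=\eta(z_0-\hat z_0),\qquad S=\sum_{j\le\bar\jmath}(h_j/\eta)^q\psi(h_j).$$

**Lemma 5.** There are $\Lambda$ and $c$, depending only on $l$ and $G$, such that the following hold for large $\mathcal P$.

(i) Any subfamily of the transmitted pulses has expected total input energy at most $c\,w_0^{-2\rho}S\log\mathcal P$. For $0\le i\le\rho+1$, the $i$th derivative of the noiseless output is bounded by $cA_sw_0^{-i-1/2}$.

(ii) We have $r-\tilde r=e_0+e_1$, where
$$\int_0^1|e_0|^2\le2\eta^2w_0N_\eta^3,\qquad E\int_0^1|e_1|^2\le c\eta^2\big(w_0S+(w_0/\Delta)^{2\rho+1}\big).$$

(iii) Suppose that any other received signal has correlation at most $A_s/10$ with the pulse $m_{f_0,w_j}$ of each slot. Then a decoder reproduces $\tilde r$ causally, except with conditional probability at most $\mathcal P^{-9}$ given $r$. Its output is always $O(\mathcal P)$.

*Proof.* Let $n_j$ be the variation of $z_j$. Then $n_0=N_\eta$, and $n_j\le N_{h_j}+\Lambda^{2\rho+1}N_{h_{j-1}}$ for $j\ge1$. Each nonzero symbol reduces the $\ell^1$ distance between counter and digit by one. So level $j$ sends at most $n_j$ nonzero symbols, and $z_j\ne\hat z_j$ in at most $2n_j$ slots. Note also that
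$$w_j^{-2\rho}=w_0^{-2\rho}(h_j/\eta)^q,\qquad h_j^2w_j=\eta^2w_0(h_j/\eta)^q .$$

A slot meets at most $\Lambda^{2d}$ slots of a level at distance $d$. By (4), each of the corresponding normalized correlations is at most $c\Lambda^{-3d}$, with $c$ independent of $\Lambda$. By Cauchy–Schwarz, the inputs $u_j$ of the levels satisfy $|\langle u_i,u_j\rangle|\le c\Lambda^{-2|i-j|}\|u_i\|\|u_j\|$. The energy is therefore at most $cA_s^2\sum_jw_j^{-2\rho}n_j$, and Lemma 4 gives the first part of (i). The second part follows by summing (4) over the levels.

For (ii), the bound on $e_0$ follows from $|z_0-\hat z_0|\le n_0$. For $j\ge1$, the coordinates of $z_j$ and $\hat z_j$ are bounded by $\Lambda^{2\rho+1}+1$. Since $h_j$ decreases geometrically,
$$|e_1|^2\le ch_{\bar\jmath}^2+c\sum_{j\ge1}h_j^2\,\mathbf 1\{z_j\ne\hat z_j\}.$$
Integrate, and use Lemma 4 and $h_{\bar\jmath}^2\le c\eta^2(w_0/\Delta)^{2\rho+1}$.

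For (iii), the decoder projects the output on the pulse of each slot and rounds to the nearest symbol. The other levels contribute at most $clA_s\sum_{d\ge1}\Lambda^{-d}$, which is below $A_s/10$ for large $\Lambda$. An error therefore requires noise exceeding $A_s/4$, which has probability below $\mathcal P^{-10}$. There are at most $\mathcal P$ slots, and each moves the output by at most $\eta$. ∎

**Lemma 6.** Consider a feedback-free code for $r$ on $[0,1]$ whose input is a sum of pulses. Suppose that each pulse lasts at most $\Delta$ and is determined by $r$ up to its start. Suppose that the pulses started before any fixed time have expected total energy at most $\mathcal E$, and that $E\int_0^1|r-\hat r|^2\le D_1$.

Then, for any fixed matrix $A$, there is a feedback-free code on $[0,\infty)$, with estimates $\hat r$ and $\hat x_0$ depending only on $(\zeta,Y)$, such that
$$\operatorname{avg}|u|^2\le(1+o(1))\mathcal E+o(\mathcal P),\qquad\operatorname{avg}|r-\hat r|^2\le(1+o(1))D_1+O(\Delta^2),$$
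and $E|e^{At}(x_0-\hat x_0(t))|^2\to0$ as $t\to\infty$.

*Proof.* Choose $t_c\in[1-\sqrt\Delta,1-2\Delta]$ with $E|r-\hat r|^2(t_c)\le2D_1/\sqrt\Delta$. Divide time into frames of length $t_f=t_c+2\Delta$. In each frame, apply the given code to the increment of $r$. At time $t_c$ of the frame, freeze the estimate and stop starting pulses. Freezing adds $O(\sqrt\Delta D_1+\Delta^2)$ to the error of the frame.

The last interval of length $\Delta$ is now free. Split into $N$ slots, it provides $N$ scalar channels with independent unit noises. Sending amplitude $a$ on one of them costs energy at most $ca^2(N/\Delta)^{2\rho}$.

We use these channels to keep errors from accumulating. Let $2^j$ be the largest power of two dividing the frame number $n$, and let $k_j=j+\lceil\log_2\mathcal P\rceil$. For each coordinate of $2^{-j/2}[r(nt_f)-r((n-2^j)t_f)]$, send the integer part and $k_j$ binary digits, each multiplied by $8\sqrt{k_j}$. Rounding recovers the increment with root-mean-square error at most $c2^{-j/2}/\mathcal P$. The decoder adds it to its estimate of $r((n-2^j)t_f)$ and starts the next frame from the result.

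The values of $j$ along this recursion are distinct, so $r(nt_f)$ is known with root-mean-square error $O(1/\mathcal P)$, uniformly in $n$. The mean energy per frame is at most $c\sum_j2^{-j}k_j^{2\rho+2}\Delta^{-2\rho}=o(\mathcal P)$.

One more slot per frame carries $x_0$, rescaled to lie in $[0,1)^{n_x}$. Fix $b_0$ with $2^{b_0}>e^{\|A\|}$. Use $\zeta$ to attach independent $\mathcal N(0,\sigma_1^2)$ labels to all finite digit strings. In frame $n$, send the label of the first $b_0n$ binary digits of all coordinates, and decode by maximum likelihood. By the union and Chernoff bounds, the decoded string first goes wrong in block $n-d+1$ with probability at most $2^{b_0n_xd}(1+\sigma_1^2/2)^{-d/2}$. This is at most $8^{-b_0d}$ for a large constant $\sigma_1$. The mean-square error after $n$ frames is therefore $O(4^{-b_0n})$, which proves the last claim. ∎

## III. Tracking Performance Limitations

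Consider a plant with $l$ inputs, $l$ outputs and a minimal realization
$$\dot x=Ax+Bu_c,\qquad y=Cx,\qquad x(0)=x_0 .$$
It may be unstable and nonminimum phase. We assume *integral action*: there is a matrix $\Pi$ with $A\Pi=0$ and $C\Pi=I$.

A *scheme* consists of an encoder and a controller. The controller computes $u_c$ causally from $(\zeta,Y)$, with $\operatorname{avg}|u_c|^2<\infty$. An encoder with feedback can compute $y$, so two-parameter compensators as in [6] are included. For $0\le\epsilon<1$, the performance index is
$$J=\operatorname{avg}\big[(1-\epsilon)|r-y|^2+\epsilon|u_c|^2\big].$$
Let $J^*(\mathcal P)$ be its infimum over all schemes.

For $\epsilon>0$, let $X$ be the stabilizing solution of
$$A^TX+XA-\epsilon^{-1}XBB^TX+(1-\epsilon)C^TC=0,\tag{5}$$
and put $J_0=\operatorname{tr}(\Pi^TX\Pi\Sigma)$. For $\epsilon=0$, let $J_0$ be the limit as $\epsilon\downarrow0$, which exists because $X/(1-\epsilon)$ is monotone. The number $J_0$ is the optimum with a perfect channel. It is the quantity that [3], [4] and [6] express through the zeros and the gain of the plant.

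**Theorem 1.** Let $r$ be a nonzero, zero-mean Lévy process with finite third moment. Let $G$ be rational with $\rho\ge1$, and let the plant have integral action and a bounded initial state. Put $V=\int|\theta|^q\nu(d\theta)$ if $\Sigma_0=0$, and $V=\infty$ otherwise. Then
$$
\lim_{\mathcal P\to\infty}\Big(\frac{\rho\,g^2v_\rho^2\,\mathcal P}{\log\mathcal P}\Big)^{\frac1{2\rho}}\big(J^*(\mathcal P)-J_0\big)=(1-\epsilon)\,V^{1+\frac1{2\rho}}.
$$
The limit is the same if only feedback-free encoders are allowed.

*Proof.* The normalizing factor is $1/\tau$.

*Step 1: Reduction to estimation.* Let $\epsilon>0$, $K=B^TX/\epsilon$ and $\xi=x-\Pi r$. Then $d\xi=(A\xi+Bu_c)dt-\Pi\,dr$ and $y-r=C\xi$. By Itô's formula and (5), the expected cost on $[0,T]$ equals
$$TJ_0+\epsilon\int_0^TE|u_c+K\xi|^2dt+E\,\xi(0)^TX\xi(0)-E\,\xi(T)^TX\xi(T).\tag{6}$$
Multiplying (5) by $\Pi^T$ and $\Pi$ gives $\epsilon(K\Pi)^TK\Pi=(1-\epsilon)I$. Hence
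$$\epsilon|u_c+K\xi|^2=(1-\epsilon)|r-\hat r|^2,\qquad\hat r=(K\Pi)^{-1}(u_c+Kx),$$
and $\hat r$ is a causal function of $(\zeta,x_0,Y)$.

If $J<\infty$, a stabilizing output injection shows that $\int_0^TE|\xi|^2=O(T)$. Each interval $[T,T+\sqrt T]$ then contains a time at which $E|\xi|^2=O(\sqrt T)$. Evaluating (6) at such times yields
$$J^*(\mathcal P)\ge J_0+(1-\epsilon)D(\mathcal P).\tag{7}$$

Conversely, take a code as in Lemma 6 and set
$$u_c=-K(\hat x-\Pi\hat r),\qquad \hat x(t)=e^{At}\hat x_0(t)+\int_0^te^{A(t-s)}Bu_c(s)\,ds.$$
Then $u_c+K\xi=Ke^{At}(x_0-\hat x_0)+K\Pi(\hat r-r)$. If the code meets the power constraint, (6) gives
$$J^*(\mathcal P)\le J_0+(1-\epsilon)\operatorname{avg}|r-\hat r|^2.\tag{8}$$
Both inequalities extend to $\epsilon=0$ by letting $\epsilon\downarrow0$. For (7), use that each scheme has finite control power. For (8), use $\operatorname{avg}|r-y|^2\le J/(1-\epsilon)$.

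*Step 2: Lower bound.* If $\Sigma_0\ne0$, Lemma 2 gives $D/\tau\to\infty$. Otherwise, it suffices to consider encoders and estimates with $D'=\operatorname{avg}|r-\hat r|^2=O(\tau)$ along a sequence $\mathcal P\to\infty$.

Fix $0<\delta<1/3$ and put $\bar t=\tau/\delta$. Define the *reaction time* $T_s$ as the first $t\le\bar t$ at which the set
$$\{t'\le t:\ |\hat r(s+t')-r(s-)|>\delta\}$$
has measure $\delta\tau$. Put $T_s=\bar t$ if there is no such $t$. Given the past strictly before $s$, this is a stopping time of $Z_s$. Let $p_s$ be the Wiener measure of $\{T_s<\bar t\}$. It is the probability that the estimate would react if the encoder fell silent at time $s$. It depends only on the strict past, so it is a predictable process.

By Markov's inequality,
$$\Pr\{T_s<\bar t\}\le\frac1{\delta^3\tau}\Big(2\int_s^{s+\bar t}E|r-\hat r|^2+\bar t^{\,2}\operatorname{tr}\Sigma\Big),$$
and the average of the right side over $s$ is $O(\tau)$. By (1) and (2), the average of $E\int_0^{\bar t}|m_s|^2$ is at most $\Gamma(\bar t)^2\mathcal P\bar t=O(\tau L)$. Lemma 1(ii) gives $\operatorname{avg}p_s=O(\tau L)$. Therefore
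$$\operatorname{avg}\mathbf 1\{p_s>e^{-(1-\delta)L}\}=o(1).\tag{9}$$

Consider the jumps $\theta$ of $r$ with $|\theta|>2\delta$. Call such a jump, at time $s$, *regular* if both of the following hold.

- (a) $|r(s+t)-r(s)|\le\delta$ for all $t\le\bar t$.
- (b) Either $T_s=\bar t$, or $\int_0^{T_s}|m_s|^2>2(1-2\delta)L$.

Since $p_s$ is predictable, (9) and the compensation formula show that jumps with $p_s>e^{-(1-\delta)L}$ occur at mean rate $o(1)$. At any other jump, condition on $\mathcal F_s$ and apply Lemma 1(iii) with $x=(1-\delta)L$ and $y=(1-2\delta)L$. It shows that (b) fails with probability $o(1)$, uniformly. Condition (a) also fails with probability $o(1)$. So irregular jumps occur at mean rate $o(1)$.

By (a), the windows $[s,s+\bar t]$ of regular jumps are disjoint. In such a window write $T_s=a\tau$. The integral of $|r-\hat r|^2$ over the window is at least $(|\theta|-2\delta)^2(a-\delta)_+\tau$. If $T_s<\bar t$, then by (b), (1) and (2), the input energy in the window is at least
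$$2(1-2\delta)L/\Gamma(a\tau)^2\ge(1-3\delta)\mathcal Pa^{-2\rho}$$
for large $\mathcal P$. Fix $\mu>0$. Add the error divided by $\tau$ to $\mu$ times the energy divided by $\mathcal P$, and sum over the windows. This gives
$$D'/\tau+\mu\ge\int\phi_\delta\,d\nu-o(1),$$
where
$$\phi_\delta(\theta)=\inf_{0<a\le1/\delta}\Big[(|\theta|-2\delta)_+^2(a-\delta)_++\mu(1-3\delta)a^{-2\rho}\,\mathbf 1\{a<1/\delta\}\Big].$$
Here $\phi_\delta\le\mu\delta^{-2\rho}$, so omitting the irregular jumps costs only $o(1)$. As $\delta\to0$,
$$\phi_\delta(\theta)\to\inf_{a>0}\big(|\theta|^2a+\mu a^{-2\rho}\big)=\Big(1+\frac1{2\rho}\Big)(2\rho\mu)^{\frac1{2\rho+1}}|\theta|^q .$$
Apply Fatou's lemma. If $V=\infty$, we obtain a contradiction with $D'=O(\tau)$. If $V<\infty$, the choice $2\rho\mu=V^{1+1/(2\rho)}$ gives $\liminf D'/\tau\ge V^{1+1/(2\rho)}$. With (7), this proves the lower bound.

*Step 3: Construction of the code.* Let $V<\infty$ and put $a(\theta)=V^{1/(2\rho)}|\theta|^{q-2}$. Then
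$$\int a^{-2\rho}d\nu=1,\qquad\int|\theta|^2a\,d\nu=V^{1+\frac1{2\rho}} .$$
The multiscale code will carry the whole reference at low power, but it reacts slowly to large steps. A second layer will announce each large step after a delay of about $a(\theta)\tau$, and will bridge the time until the multiscale code catches up.

Fix a small $\delta>0$, and take $f$ and $R$ from Lemma 3. Choose the following constants in order. None depends on $\mathcal P$.

1. Choose $\Lambda_0>2$ large in terms of $\delta$, $l$ and $G$, as required in Step 4.
2. Let $\Omega(\eta)=\int\min(|\theta|^q,|\theta|\eta^{q-1})\,d\nu$, which tends to $0$ with $\eta$ by dominated convergence. Choose $\eta$ with $\Lambda_0\Omega(\eta)\le\delta^2$, and put $\bar a=V^{1/(2\rho)}\eta^{q-2}$.
3. Choose $M>\eta$ with $\Lambda_0\eta^{q-3}\int_{|\theta|>M}|\theta|^3d\nu\le\delta$. Put $\mathcal A=\{\eta<|\theta|\le M\}$ and $a_{\rm h}=(3lM/\eta+1)\Lambda_0\bar a$.
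4. Partition $\mathcal A$ into cells $\mathcal A_1,\dots,\mathcal A_I$ of diameter at most $\delta_1$. Pick $\theta_i\in\mathcal A_i$ and put $a_i=a(\theta_i)\le\bar a$. Choose $\delta_1\le\min_{\mathcal A}a$ so small that
$$\sum_i\nu(\mathcal A_i)a_i^{-2\rho}\le1+\delta,\qquad\sum_i\int_{\mathcal A_i}\big[|\theta|^2(a_i+\delta_1)+\delta_1^2a_{\rm h}\big]d\nu\le V^{1+\frac1{2\rho}}+\delta.\tag{10}$$
5. Choose $b\le\min(1,\delta_1/I)$ small, as required in Steps 4 and 5.

Run the multiscale code with this $\eta$ and $w_0=\Lambda_0\bar a\tau$. For $s\in\delta_1\tau\mathbb N$, let *codeword* $(i,s)$ consist of two pulses:

- a main pulse of shape $f$, width $a_i\tau$ and amplitude $(1+3\delta)\sqrt{2L}$, starting at $s$;
- a tag of shape $f_0$, width $b\tau$ and amplitude $b^{\rho+1}\sqrt L$, starting at $s+(i-1)b\tau$.

Different codewords have disjoint tags. After a jump in $\mathcal A_i$, the encoder sends codeword $(i,s)$ at the next grid point $s$, unless another codeword began within the preceding time $R\bar a\tau$.

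The decoder tests every pair $(i,s)$ at time $s+a_i\tau$. It correlates $dY$ with two unit-norm functions: the normalized restriction of the main pulse to $[s,s+a_i\tau]$, and the normalized tag. The test *fires* if the results exceed $(1+2\delta)\sqrt{2L}$ and $\frac12b^{\rho+1}\sqrt L$, respectively. The decoder then outputs $\hat r=\tilde r(s)+\theta_i$ until time $s+a_{\rm h}\tau$, with conflicts between firings resolved arbitrarily. At all other times it outputs $\hat r=\tilde r$.

*Step 4: Interference and detection.* Three deterministic bounds follow from (4) and Lemma 5(i).

First, a slot of length $w_j$ meets at most $2+w_j/(\bar a\tau)$ codewords. Each has correlation at most $c\sqrt L(\bar a\tau/w_j)^{3/2}$ with the pulse of the slot. The total is at most $c\sqrt{L/\Lambda_0}$.

Second, the multiscale signal changes the first statistic of a test by at most $cA_s\sqrt{\bar a\tau/w_0}=cA_s/\sqrt{\Lambda_0}$.

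The constants in these two bounds depend only on $\delta$, $l$ and $G$. Choose $\Lambda_0$ so that the first is at most $A_s/10$ and the second at most $\frac\delta2\sqrt{2L}$. Then Lemma 5(iii) applies. Symbol errors contribute $O(\mathcal P^{-7})$ to the mean-square error, and we ignore them from now on.

Third, the main pulses and the multiscale signal together have $(\rho+1)$th derivative at most $c\sqrt L\,\tau^{-\rho-3/2}$, with $c$ independent of $b$. They therefore change a tag statistic by at most $cb^{\rho+3/2}\sqrt L$. For small $b$ this is below $\frac14b^{\rho+1}\sqrt L$, and a tag changes a first statistic by less than $\frac\delta4\sqrt{2L}$.

Condition on $r$, and let $n_{\mathcal A}$ be its number of jumps in $\mathcal A$ during $[0,1]$. There are three kinds of test.

- The test of a transmitted codeword clears both thresholds by a fixed multiple of $\sqrt L$ before noise is added. It fires with probability $1-o(1)$.
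- There are $O(n_{\mathcal A})$ other tests whose windows meet a transmitted codeword. Their tags were not sent, so each fires with probability $o(1)$.
- Each remaining test fires only if a standard normal variable exceeds $(1+\frac32\delta)\sqrt{2L}$. This has probability at most $e^{-(1+3\delta)L}$, and there are $O(1/\tau)=O(e^L)$ such tests.

Thus the conditional expected number of misses and wrong firings is $(1+n_{\mathcal A})\,o(1)$.

*Step 5: Energy and error.* Since $1<q<2$, summing two geometric series gives
$$\eta^qS=\sum_jh_j^q\psi(h_j)\le c\,\Omega(\eta).$$
By Lemma 5, the multiscale code uses expected energy at most $c\delta^2\mathcal P$, and
$$E\int_0^1|e_1|^2\le c\delta^2\tau+o(\tau).\tag{11}$$
Here we used $(\tau/\Delta)^{2\rho+1}=o(\tau)$. These constants $c$ depend only on $l$, $G$ and $V$.

By (3) and Lemma 3, the input of codeword $(i,s)$ has norm at most
$$\sqrt{\mathcal P}\,\big[(1+3\delta)(1+\delta)a_i^{-\rho}+cb+o(1)\big].$$
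Transmitted codewords do not overlap. For small $b$, (10) and Minkowski's inequality bound the expected energy of both layers together by $(1+O(\delta))\mathcal P$. The same bound holds for any subfamily of the pulses.

To bound the error, fix the path $r$ and let $\mathcal P\to\infty$. The digits $z_j$ do not depend on $\mathcal P$, and each changes finitely often. The jumps in $\mathcal A$ are also finite in number, so eventually each of them receives a codeword.

Consider such a jump $\theta\in\mathcal A_i$ at time $\sigma$, with codeword $(i,s)$. For each fixed $j$ we eventually have $\hat z_j=z_j(\sigma-)$ on $[\sigma,\sigma+w_0)$. This holds because $w_j\to0$ and no sample taken from time $\sigma$ on has yet been delivered. The levels beyond $j$ contribute $O(h_j)$ to $\tilde r$. Hence $\tilde r\to r(\sigma-)$ uniformly on that interval, which contains $s+a_i\tau$.

Suppose there are no misses or wrong firings. Then the error tends to $\theta$ on $[\sigma,s+a_i\tau)$ and to $\theta-\theta_i$ on $[s+a_i\tau,s+a_{\rm h}\tau]$. The window $[\sigma,s+a_{\rm h}\tau]$ therefore costs at most
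$$\tau\big[|\theta|^2(a_i+\delta_1)+\delta_1^2a_{\rm h}+o(1)\big].\tag{12}$$

Outside these windows, the squared error is at most $2|e_0|^2+2|e_1|^2$. Eventually each change of $z_0$ is cleared before the next one occurs. A change of $\ell^1$ size $z$ is cleared within time $(z+1)w_0$ and adds at most $2\eta^2w_0z^3$ to $\int|e_0|^2$. We have $z\le3l|\theta|/\eta$ at a jump with $|\theta|>\eta$, and $z\le3l$ otherwise. By the choice of $a_{\rm h}$, changes caused by jumps in $\mathcal A$ are cleared inside their windows. So the integral of $|e_0|^2$ outside the windows is eventually at most
$$c\eta^2w_0\Big(N_\eta+\sum_{|\theta|>M}|\theta|^3/\eta^3\Big).\tag{13}$$
By Lemma 4 and the choices of $\eta$ and $M$, the mean of (13) is $O(\delta)\tau$.

Each miss or wrong firing adds $O(\tau)(1+\sup_{[0,1]}|r|^2)$ to the error. By Step 4, their conditional mean cost is $o(\tau)$. Apart from the term $2\int|e_1|^2$, the conditional mean error divided by $\tau$ is bounded, uniformly in large $\mathcal P$, by a constant times
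$$(1+n_{\mathcal A})\Big(1+\sup_{[0,1]}|r|^2\Big)+N_\eta^3 .$$
This is integrable by Lemma 4 and the inequalities of Doob and Hölder. The reverse Fatou lemma and (10)–(13) now give
$$\limsup_{\mathcal P\to\infty}\frac1\tau E\int_0^1|r-\hat r|^2\le V^{1+\frac1{2\rho}}+O(\delta).$$

Apply Lemma 6, and design the code for power $\mathcal P/(1+O(\delta))$ so that it meets the constraint. This changes $\tau$ by a factor $1+O(\delta)$. Now use (8) and let $\delta\to0$. The encoder is feedback-free, so both claims follow. ∎

**Remark 1.** The nonminimum phase zeros of the plant enter through $J_0$, and no coding removes their effect. The channel enters the leading term only through $\rho$ and $g$. In the LTI loop of [6], the nonminimum phase zeros of $F$ add a cost that persists at every SNR. Theorem 1 shows that, for $\rho\ge1$, this cost comes from that architecture and can be avoided by coding.

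**Remark 2.** The code gives a step $\theta$ energy close to $\mathcal P|\theta|^q/V$, and a delay proportional to $|\theta|^{-2/(2\rho+1)}$. Almost all of the power is spent on announcing that a step has occurred. Conveying its precise value and stabilizing the plant take a vanishing share.

**Corollary 1.** Under the assumptions of Theorem 1 with $V<\infty$, the least power for which $J^*\le J_0+d$ satisfies
$$\mathcal P(d)\sim\frac{2(1-\epsilon)^{2\rho}V^{2\rho+1}}{g^2v_\rho^2}\cdot\frac{\log(1/d)}{d^{2\rho}},\qquad d\downarrow0 .$$

*Proof.* The function $J^*$ is nonincreasing, so the relation in Theorem 1 can be inverted. ∎

Call a scheme *linear* if the encoder and the controller are linear maps with deterministic, possibly time-varying, kernels. Feedback is allowed.

**Corollary 2.** Under the assumptions of Theorem 1, there is $c_1>0$ such that, for large $\mathcal P$, every linear scheme has $J-J_0\ge c_1\mathcal P^{-1/(2\rho+1)}$. If $V<\infty$, this exceeds $J^*-J_0$ by a factor of at least $\mathcal P^{1/(2\rho(2\rho+1))-o(1)}$.

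*Proof.* The cost and the power of a linear scheme depend only on second moments. They are unchanged if $r$ is replaced by a Brownian motion with covariance $\Sigma$. Apply Lemma 2 and (7) to that reference. ∎

We now turn to references that lie between steps and Brownian motion. If $\Sigma_0=0$, the Blumenthal–Getoor index [18] is
$$\beta=\inf\Big\{\alpha>0:\int_{|\theta|\le1}|\theta|^\alpha d\nu<\infty\Big\}=\limsup_{h\downarrow0}\frac{\log\nu(|\theta|>h)}{\log(1/h)}.\tag{14}$$
If $\Sigma_0\ne0$, we set $\beta=2$.

**Theorem 2.** Under the assumptions of Theorem 1, with or without feedback,
$$\limsup_{\mathcal P\to\infty}\frac{\log(J^*(\mathcal P)-J_0)}{\log\mathcal P}=-\frac2{(2\rho+1)\max(\beta,q)} .$$
The upper limit is a limit if $\beta\le q$, if $\Sigma_0\ne0$, or if the upper limit in (14) is a limit.

*Proof.* For the upper bound, let $\alpha=2$ or $\max(\beta,q)<\alpha<2$. Since $\min(x^2,x)\le x^\alpha$, we have $\psi(h)\le ch^{-\alpha}$. Use the multiscale code alone, with $\eta=1$ and $w_0=\Delta^{1+(2-q)/\alpha}$. Then $h_{\bar\jmath}$ is of order $\Delta^{1/\alpha}$, and $S\le c\Delta^{q/\alpha-1}$.

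By Lemmas 4 and 5, the expected energy is at most $c\Delta^{-2\rho-1}\log\mathcal P=o(\mathcal P)$, and the mean-square error is $O(\Delta^{2/\alpha})$. Lemma 6 and (8) give $J^*-J_0=O(\Delta^{2/\alpha})$. Take the infimum over the allowed $\alpha$.

For the lower bound, Theorem 1 covers $\beta\le q$, because $2/((2\rho+1)q)=1/(2\rho)$. Lemma 2 and (7) cover $\Sigma_0\ne0$.

In the remaining case, fix $0<\alpha<\beta$. There are arbitrarily small $h$ for which $t=1/\nu(|\theta|>2h)\le h^\alpha$. During $[0,t]$, the number of jumps larger than $2h$ is zero with probability $1/e$ and one with probability $1/e$. Given the rest of the process, the two resulting values of $r(t)$ cannot both lie within $h$ of a fixed point $z$. Hence $\Pr\{|r(t)-z|>h\}\ge1/e>1/3$.

Lemma 2 now gives $D(\mathcal P)\ge h^2/6$ at $\mathcal P=c_0h^{-\alpha(2\rho+1)}$. Use (7) and let $\alpha\uparrow\beta$. If (14) is a limit, the argument applies to every small $h$, and so to every large $\mathcal P$. ∎

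**Remark 3.** For $\beta\le q$, the exponent does not depend on how rough the reference is. For $\beta>q$, the small jumps determine it. The critical index $q$ depends only on the roll-off of the channel.

## IV. Illustrative Example

The values below are computed from the formulas of Section III. Take the plant used in [6],
$$P(s)=\frac{s-k}{s(s+1)},\qquad k>0,$$
with $\epsilon=0$. Let the channel be a second-order Butterworth filter, and let the noise be colored by a first-order filter:
$$F(s)=\frac{f^2}{s^2+\sqrt2fs+f^2},\qquad H(s)=\frac{\gamma h}{s+h}.$$
Then $\rho=1$, $q=4/3$, $g=f^2/(\gamma h)$ and $v_1=2/\pi$.

For steps $\pm\sigma$ arriving at rate $\lambda$, we have $J_0=2\lambda\sigma^2/k$ by [3], and
$$J^*(\mathcal P)=\frac{2\lambda\sigma^2}k+(1+o(1))\,\frac{\pi\gamma h}{2f^2}\,\lambda^{3/2}\sigma^2\sqrt{\frac{\log\mathcal P}{\mathcal P}} .$$
Doubling the channel bandwidth $f$ divides the second term by four. Doubling the noise bandwidth $h$ doubles it. Gaussian steps of the same variance multiply it by $(E|\mathcal N(0,1)|^{4/3})^{3/2}\approx0.757$.

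A Brownian reference with the same spectrum has the same $J_0$, but its second term is $\mathcal P^{-1/3+o(1)}$. By Corollary 2, no linear scheme improves on the exponent $1/3$, even for steps.

## V. Conclusions

For square plants with integral action and rational channels with $\rho\ge1$, we have found the exact leading term of the high-SNR tracking limit for random steps, over all causal schemes. It depends on the channel only through its high-frequency asymptote, and on the reference only through one fractional moment of the steps. Feedback does not improve it, and linear schemes miss it by a power of the SNR.

The results are asymptotic, and they rely on an average power constraint, since the code sends short and strong pulses. They do not cover $\rho\le0$, where the noise rolls off at least as fast as the channel; the numerical example of [6] is of that kind. When $V=\infty$ we have determined only the exponent, and the sharp constant remains open.
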